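# Strategyproof Learning from Data Sets: A Characterization of the Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents each label a data set, one linear model is fitted to all the labels, and each agent wants the model to be accurate on its own data. We determine the losses for which this can be done truthfully, without payments, and within a bounded factor of the optimal risk. We allow every continuous loss that is convex in the prediction and vanishes exactly at the correct prediction. In dimension at least two, a bounded factor is achievable if and only if the loss is a multiple of the squared loss. The impossibility covers the logistic and Poisson deviances, the Huber, quantile and $\ell_q$ losses ($q\neq2$), and losses arbitrarily close to quadratic. It holds for lotteries over strategyproof mechanisms, and it survives vanishing errors in both incentives and accuracy. The special case of the absolute loss answers the approximation question left open by Dekel, Fischer and Procaccia.

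## 1 Introduction

Training data often come from the parties who will use the trained model. Store managers report demand to a common forecasting system, and hospitals contribute records to a common risk score. If the model is fitted by empirical risk minimization, a contributor can often improve the fit on its own data by distorting its labels. A learning rule is *strategyproof* if this never helps.

When each agent holds one data point, strategyproof rules with good accuracy are known [6, 7, 8]. Much less is known when each agent holds a data set. Dekel, Fischer and Procaccia [7] introduced this problem. For the absolute loss and a single parameter, they showed that the best deterministic approximation ratio is 3. For two or more parameters, and at least three points per agent, they conjectured that every surjective strategyproof mechanism is a dictatorship. This would rule out a bounded ratio.

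A designer facing such an obstacle would naturally try another loss. This raises the question studied here: *which losses admit strategyproof linear regression with a bounded approximation ratio?*

**Our Contributions.** We answer the question for convex losses, with no smoothness, symmetry or translation-invariance assumption.

1. **A Characterization:** With at least two agents and two parameters, a bounded ratio is achievable exactly for the losses $c(t-y)^2$ (Theorem 1).

2. **The Failure of Non-Quadratic Losses:** For any other loss and any target ratio, we construct two covariate distributions in the plane whose large samples defeat every mechanism (Theorem 2). Logistic regression with binary labels fails already with one parameter (Proposition 1).

3. **A Mechanism for the Squared Loss:** With $n$ agents and $d$ parameters, querying the agents' own fitted models at $d$ chosen covariates is strategyproof and has ratio at most $1+nd$ (Theorem 3).

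## 2 Related Work

**Strategyproof Regression.** For one point per agent, strategyproof estimators were developed by Perote and Perote-Peña [10], Dekel et al. [7] and Chen et al. [6]. Huang et al. [8] proved that the optimal ratio for squared error in that model is $d+1$, even for lotteries over strategyproof mechanisms. For agents with data sets, Balkanski and Zhu [2] extended the one-parameter results of [7] to mechanisms with advice, and Meir et al. [9] studied classification under the zero-one loss. We know of no earlier result that identifies the feasible losses.

**Social Choice with Convex Preferences.** Border and Jordan [5] and Zhou [13] proved dictatorship theorems for agents with a common, sufficiently rich domain of quadratic preferences. Our agents have different domains, and these can be very narrow. Under a deviance loss, an agent's ideal model determines its entire preference, just as under the squared loss. We use the option sets of Barberà and Peleg [3]. The conjugate directions in our proof are a local analogue of the orthogonal axes that underlie median rules in normed spaces [11].

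**Geometric Tools.** The lower bound uses Bony's criterion for flow-invariant sets [4, 12]. The upper bound uses the maximum-determinant argument behind Auerbach bases and barycentric spanners [1]. Replacing each agent's data by its own best fit follows the project-and-fit mechanism of [7].

## 3 Problem Setting

### 3.1 Agents and Losses

There are $n$ agents. Agent $i$ has public covariates $x_{i1},\dots,x_{im}\in\mathbb R^d$ and private labels $y_i\in\mathbb R^m$. The covariates form the *design*, and $y=(y_1,\dots,y_n)$ is a *profile*. The individual and total risks of a model $\theta\in\mathbb R^d$ are

$$
\mathcal R_i(\theta;y_i)=\frac1m\sum_{j=1}^m\ell(x_{ij}\cdot\theta,\;y_{ij}),\qquad \mathcal R(\theta;y)=\sum_{i=1}^n\mathcal R_i(\theta;y_i).
$$

**Assumption 1.** The loss $\ell:\mathbb R^2\to[0,\infty)$ is continuous and convex in its first argument, and $\ell(t,y)=0$ if and only if $t=y$.

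Examples include $|t-y|^q$ for $q\ge1$ and the Huber, quantile and expectile losses. The assumption also covers the deviances $A(t)-A(y)-A'(y)(t-y)$, where $A$ is differentiable and strictly convex. The choice $A(t)=\log(1+e^t)$ gives logistic regression with soft labels, recorded as logits. The choice $A(t)=e^t$ gives Poisson regression with labels recorded as log-rates.

### 3.2 Mechanisms and Incentives

A mechanism $M$ maps profiles to models. It may depend arbitrarily on the design.

**Definition 1 (Strategyproofness).** A deterministic mechanism is *$\varepsilon$-strategyproof* if, for all $i$, $y$ and $y_i'$,

$$
\mathcal R_i(M(y);y_i)\le\mathcal R_i(M(y_i',y_{-i});y_i)+\varepsilon .
$$

A randomized mechanism is $\varepsilon$-strategyproof if it is a distribution over such mechanisms. For $\varepsilon=0$ we say *strategyproof*.

The randomized notion is often called universal strategyproofness.

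### 3.3 Learning Objective

A mechanism has *ratio* $\rho$ if $\mathbb E\,\mathcal R(M(y);y)\le\rho\inf_\theta\mathcal R(\theta;y)$ for every profile. We seek a ratio that may depend on $\ell$, $n$ and $d$, but not on $m$ or the covariates.

**Theorem 1.** *Let Assumption 1 hold, and fix $n,d\ge2$. The following are equivalent.*

1. *$\ell(t,y)=c(t-y)^2$ for some $c>0$.*
2. *For some $\rho<\infty$, every design has a deterministic strategyproof mechanism with ratio $\rho$.*
3. *For some $\rho<\infty$, every design has a randomized strategyproof mechanism with ratio $\rho$.*

Statement 2 trivially implies statement 3. The next two sections give the other implications.

## 4 The Failure of Non-Quadratic Losses

### 4.1 Impossibility in the Plane

Call a profile *noiseless* if each agent has a vector $a_i$ with $y_{ij}=x_{ij}\cdot a_i$ for all $j$. The vectors $a_i$ may differ. The lower bound needs the accuracy guarantee only at these profiles.

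**Theorem 2.** *Let Assumption 1 hold, let $\rho\ge1$, and suppose that $\ell$ is not a multiple of the squared loss. There are compactly supported distributions $\mu_1,\mu_2$ on $\mathbb R^2$ with the following property.*

*Draw $x_{i1},x_{i2},\dots$ independently from $\mu_i$, for $i=1,2$. Almost surely there is $\varepsilon>0$ such that, for all sufficiently large $m$, no randomized $\varepsilon$-strategyproof mechanism on the first $m$ points satisfies*

$$
\mathbb E\,\mathcal R(M(y);y)\le\rho\inf_\theta\mathcal R(\theta;y)+\varepsilon\qquad\text{for every noiseless }y. \tag{1}
$$

This shows that statement 3 of Theorem 1 implies statement 1. For larger $d$, pad the covariates with zeros. For larger $n$, give the extra agents zero covariates and fix their labels at zero.

### 4.2 Why Does Curvature Matter?

We outline the argument here and prove it in Appendix B.

Most of agent $i$'s covariates point along the axis $e_i$. An accurate mechanism must therefore let agent 1 nearly determine $\theta_1$ and agent 2 nearly determine $\theta_2$. Incentives turn this approximate requirement into an exact one.

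We fix for each agent a smooth family of possible risks, indexed by their minimizers. At each point there are directions $\tau\approx e_1$ and $\sigma\approx e_2$ that are conjugate for both agents' Hessians. We show that, locally, any smooth risk $T$ of agent 1 is stationary along $\tau$ at every outcome. We also show that agent 2 can move the outcome along $\sigma$. Differentiating the first fact along the second gives

$$
\sigma^\top\nabla^2T\,\tau+\nabla T\cdot D_\sigma\tau=0, \tag{2}
$$

where $D_\sigma$ is the directional derivative.

At the minimizer of $T$ the second term vanishes. This forces the curvature of the loss to be independent of the label, which leaves only losses of deviance form. For those losses the first term vanishes, so $\tau$ cannot turn along $\sigma$. This forces the curvature to be independent of the prediction as well.

### 4.3 Binary Labels

The logistic loss with binary labels is $\log(1+e^{-t})$ for label 1 and $\log(1+e^t)$ for label 0. It falls outside Assumption 1, so we treat it separately in Appendix C.

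**Proposition 1.** *For this loss and every $\rho<\infty$, there is a design with $n=2$ and $d=1$ on which no randomized strategyproof mechanism has ratio $\rho$.*

## 5 Achieving a Bounded Ratio with the Squared Loss

### 5.1 Algorithm

Let $X_i\in\mathbb R^{m\times d}$ have rows $x_{ij}$. By restricting to the span of the covariates, we may assume that they span $\mathbb R^d$.

**Algorithm 1.**

1. Choose agents $i_1,\dots,i_d$, with repetition allowed, and unit vectors $u_1,\dots,u_d\in\mathbb R^m$ to maximize $|\det(\phi_1,\dots,\phi_d)|$, where $\phi_l=X_{i_l}^\top u_l$.
2. Return the $\theta$ with $\phi_l\cdot\theta=u_l\cdot y_{i_l}$ for $l=1,\dots,d$.

The first step uses no labels. The proof shows that $u_l$ lies in the column space of $X_{i_l}$. Hence $u_l\cdot y_{i_l}$ is the prediction of agent $i_l$'s own least-squares fit at the covariate $\phi_l$.

### 5.2 Performance Guarantee

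**Theorem 3.** *For the squared loss, Algorithm 1 is strategyproof and has ratio $1+nd$.*

The proof is in Appendix D. It completes the proof of Theorem 1.

## 6 Discussion

The squared loss is an isolated case. Any perturbation within Assumption 1, other than rescaling, destroys every bounded guarantee. This holds even when the perturbed loss is within a factor $1+\delta$ of the squared loss everywhere.

**Truthfulness in Expectation.** Our randomized mechanisms remain truthful after their coins are revealed. We do not determine which losses become feasible if truthfulness is required only in expectation over the coins.

**Small Data Sets and Dictatorship.** For the absolute loss, Theorem 2 proves the inapproximability that the conjecture of [7] predicts. It does not prove the dictatorship statement itself. The proof also gives no explicit bound on the number of points in a hard design.

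**Other Model Classes.** We study homogeneous linear models with unrestricted covariates. The restriction to $d\ge2$ is necessary, since the absolute loss has ratio 3 when $d=1$ [7]. We leave open the classification for $d=1$ and for designs required to contain an intercept.

## A Terminology and Preliminary Results

Throughout, *smooth* means $C^\infty$, and $\mathbf 1$ is the all-ones vector.

### A.1 Invariant Sets

A vector $\nu\ne0$ is a *normal* to a closed set $O$ at $z\in O$ if, for some $s>0$, the closed ball with center $z+s\nu$ and radius $s|\nu|$ meets $O$ only at $z$. The same then holds for all smaller $s$.

**Lemma 1** (Bony [4]; see [12])**.** *Let $O\subset\mathbb R^2$ be closed, and let $W$ be a smooth vector field on an open set $U$. Suppose that $W(z)\cdot\nu\le0$ for every $z\in O\cap U$ and every normal $\nu$ at $z$. Then every forward trajectory of $W$ that starts in $O$ stays in $O$ as long as it stays in $U$.*

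### A.2 Averaged Losses

A *bump* is a smooth, compactly supported probability density on $\mathbb R^k$, where $k\in\{1,2\}$. For a bump $\beta$ and $a\in\mathbb R^k$, put

$$
\bar g^a(\theta)=\int\ell(\xi\cdot\theta,\ \xi\cdot a)\,\beta(\xi)\,d\xi .
$$

This is continuous in $(a,\theta)$ and vanishes exactly when $\theta=a$. Let $\mathcal S(\beta)$ be the convex set of finite sums

$$
g(\theta)=\sum_j\int\ell(\xi\cdot\theta,\ y_j)\,\beta_j(\xi)\,d\xi ,
$$

where $y_j\in\mathbb R$ and the $\beta_j\ge0$ are smooth with $\sum_j\beta_j=\beta$. Write $g_y$ for the member that uses the single label $y$. Fine partitions of unity show that each $\bar g^a$ is a pointwise limit of members of $\mathcal S(\beta)$.

All these functions are convex. They are also coercive, because convexity gives $\ell(t,y)\ge c(|t-y|-1)$ with $c>0$ uniformly for bounded $y$.

For $b\in C_c^\infty(\mathbb R^k)$, define $[b]=b$ if $k=1$, and $[b](t)=\int b(t-s,s)\,ds$ if $k=2$. Let $F$ be continuous and put $I(\theta)=\int F(\xi\cdot\theta)b(\xi)\,d\xi$. Then $I$ is smooth on $\{\theta_1>0\}$, and

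$$
\partial^\alpha I(\mathbf 1)=\big\langle F^{(|\alpha|)},\,[\xi^\alpha b]\big\rangle , \tag{3}
$$

where the derivatives of $F$ are distributions. To see this, replace the variable $\xi_1$ by $t=\xi\cdot\theta$. This expresses $I$ as the integral of $F(t)$ against a smooth kernel that is compactly supported in $t$, locally uniformly in $\theta$. So $I$ is smooth, and both sides of (3) are continuous under locally uniform convergence of $F$. For smooth $F$ the identity is immediate.

**Lemma 2 (Test functions).** *Let $\beta$ be a bump.*

1. *The origin is interior to $\{\nabla g(\mathbf 1):g\in\mathcal S(\beta)\}$.*
2. *For $z$ near $\mathbf 1$ there are $g^z\in\mathcal S(\beta)$ with $\nabla g^z(z)=0$. The map $(z,\theta)\mapsto g^z(\theta)$ is smooth near $(\mathbf 1,\mathbf 1)$, and $\nabla^2g^z(\theta)\succ0$ there.*

*Proof.* The set of gradients is convex. If part 1 failed, some $v\ne0$ would satisfy $\nabla g(\mathbf 1)\cdot v\ge0$, and hence $g(\mathbf 1+v)\ge g(\mathbf 1)$, for all $g\in\mathcal S(\beta)$. The pointwise limit $\bar g^{\mathbf 1+v}$ violates this inequality.

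For part 2, choose $\xi$ with $\beta(\xi)>0$ and $y:=\xi\cdot\mathbf 1\ne0$. The distribution $\partial_t^2\ell(\cdot,y)$ is a nonnegative measure. It charges every neighborhood of $y$, since $y$ is a strict minimizer. For $v\ne0$, the continuous nonnegative function $[(v\cdot\xi)^2\beta]$ is positive at $y$. By (3), $\nabla^2g_y(\mathbf 1)\succ0$.

By part 1, we can choose finitely many $h_j\in\mathcal S(\beta)$, including $g_y$, whose gradients at $\mathbf 1$ have the origin in the interior of their convex hull. At $z=\mathbf 1$, the linear system

$$
\sum_jp_j=1,\qquad\sum_jp_j\nabla h_j(z)=0
$$

has full row rank and a strictly positive solution. It therefore has a smooth positive solution $p(z)$ near $\mathbf 1$. Take $g^z=\sum_jp_j(z)h_j$. ∎

## B Proof of Theorem 2

### B.1 The Instance

Fix a bump $\gamma$ supported in $(0,\infty)$. For a bump $\beta$ on $\mathbb R^2$ and an integer $K$, define $\mu_i$ as follows. With probability $K/(K+1)$, draw $\lambda\sim\gamma$ and output $\lambda e_i$. Otherwise draw from $\beta$.

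Fix $\rho$, and **suppose that the conclusion of Theorem 2 fails for every $\beta$ and $K$**. We will show that $\ell$ is a multiple of the squared loss.

Until Section B.4, $\beta$ is fixed and $K$ is sufficiently large. Constants do not depend on $K$ unless we say so. Each statement has a *mirror image*, obtained by exchanging the agents, the coordinates, and $\tau$ with $\sigma$. The mirror image has the same proof.

**Types.** Write $\bar g^a,g^z$ for the functions of Section A.2 built from $\beta$, and $\bar f^s,f^s$ for those built from $\gamma$. Agent $i$ has two kinds of *types*:

- the *noiseless types* $N_i^a(\theta)=K\bar f^{a_i}(\theta_i)+\bar g^a(\theta)$, for $a\in\mathbb R^2$;
- the *smooth types* $Kf(\theta_i)+g(\theta)$, for $f\in\mathcal S(\gamma)$ and $g\in\mathcal S(\beta)$.

Among the smooth types are the *test types*

$$
P_i^z(\theta)=Kf^{z_i}(\theta_i)+g^z(\theta),\qquad z\in U .
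$$

Here $U$ is an open square centered at $\mathbf 1$, independent of $K$. We take it small enough that its closure lies in the open positive quadrant and Lemma 2 applies on that closure. For some $c,C>0$ and all $z,\theta\in U$,

$$
c\,(Ke_ie_i^\top+I)\preceq\nabla^2P_i^z(\theta)\preceq C\,(Ke_ie_i^\top+I). \tag{4}
$$

The unique minimizer of $P_i^z$ is $z$. Its Hessian there is

$$
H_i(z)=K\omega(z_i)e_ie_i^\top+G(z),\qquad\omega(s)=(f^s)''(s),\quad G(z)=\nabla^2g^z(z).
$$

**Conjugate directions.** Put

$$
\tau=\Big(1,\ -\frac{\eta}{K\omega(z_2)}\Big),\qquad\sigma=\Big(-\frac{\eta}{K\omega(z_1)},\ 1\Big), \tag{5}
$$

where $\eta$ solves $\eta=\tau^\top G\sigma$. At $1/K=0$ this equation reads $\eta=G_{12}(z)$. The implicit function theorem gives a solution that is smooth in $(z,1/K)$, including at $1/K=0$. By construction,

$$
\tau^\top H_1\sigma=\tau^\top H_2\sigma=0. \tag{6}
$$

Thus $\tau$ and $\sigma$ are eigenvectors of $H_1^{-1}H_2$, with eigenvalues

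$$
\lambda_\tau=\frac{\tau^\top H_2\tau}{\tau^\top H_1\tau}=\Theta(1/K),\qquad\lambda_\sigma=\frac{\sigma^\top H_2\sigma}{\sigma^\top H_1\sigma}=\Theta(K).
$$

**Reference points.** For small $r>0$, let $p^\pm=\mathbf 1\pm re_1$, and let $V$ be the open disc of radius $r/\sqrt K$ around $\mathbf 1$. For $b\in V$, (4) gives $P_2^b(p^\pm)-P_2^b(b)=O(r^2)$. By (4) and convexity of sublevel sets,

$$
\{P_2^b\le P_2^b(p^\pm)\}\subset Q:=\big\{\theta:\ |\theta_1-1|\le C_0r,\ \ |\theta_2-1|\le C_0r/\sqrt K\big\}, \tag{7}
$$

with $C_0$ independent of $r$ and $K$, provided $Q\subset U$. Fix $r$ so that this holds for all $K$.

### B.2 Passing to the Limit

For a map $M$ from pairs of types to $\mathbb R^2$, define the *option sets*

$$
O_1(T_2)=\overline{\{M(T_1,T_2):T_1\}},\qquad O_2(T_1)=\overline{\{M(T_1,T_2):T_2\}} .
$$

**Lemma 3 (Limit mechanism).** *There is a map $M$ with the following properties and their mirror images.*

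*(a) $M(T_1,T_2)$ minimizes $T_1$ over $O_1(T_2)$.*

*(b) If $T_2$ has a unique minimizer, that minimizer lies in $O_1(T_2)$.*

*(c) Every $w\in O_2(N_1^{p^\pm})\cap Q$ satisfies $|w_1-p_1^\pm|\le3r/4$.*

*Proof.* Almost surely, the empirical measures of both components of each $\mu_i$ converge weakly, with the correct total masses. By our supposition, some such sample path has a sequence $m\to\infty$ and randomized $\varepsilon_m$-strategyproof mechanisms satisfying (1), with $\varepsilon_m\to0$. Fix this path and sequence.

*Realizing the types.* Each type of agent $i$ is the locally uniform limit of $(K+1)\mathcal R_i$ for a suitable label sequence. For $N_i^a$, use the labels $x_{ij}\cdot a$. For a smooth type, independently give each point $\xi$ drawn from $\beta$ the label $y_j$ with probability $\beta_j(\xi)/\beta(\xi)$, and treat the points drawn from $\gamma$ likewise. These probabilities are continuous where the densities are positive. So the strong law and weak convergence give almost sure convergence at all rational $\theta$. Convexity makes the convergence locally uniform.

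Fix one label sequence for each type, and identify the type with it. The limits are convex and coercive, so any sequence of models with bounded empirical risk is bounded.

*A finite net.* By continuity and convexity there is $c_0>0$ such that

$$
\bar g^q(\theta)\ge c_0\quad\text{whenever }q\in\overline U\text{ and }|\theta-q|\ge r/4 .
$$

Convexity also gives $N_2^q(w)\le C(K|w_2-q_2|+|w-q|)$ for $q,w\in U$. Since $Q$ has height $O(K^{-1/2})$, there is a set $\mathcal N\subset Q$ of size $O(\sqrt K)$ such that each $w\in Q$ has $N_2^q(w)<c_0$ for some $q\in\mathcal N$.

*Fixing the coins.* Consider the profile $(N_1^p,N_2^q)$ with $p\in\{p^+,p^-\}$ and $q\in\mathcal N$. For large $m$, the model $(p_1,q_2)$ has total risk $O(1/K)$. Every model with $|\theta_1-p_1|>r/4$ has risk $\Omega(1)$. By (1) and Markov's inequality, the output satisfies

$$
|\theta_1-p_1|\le r/4 \tag{8}
$$

except with probability $O(1/K+\varepsilon_m)$. The total failure probability over these profiles and their mirror images is $O(K^{-1/2})+o(1)$ as $m\to\infty$.

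Next, enumerate $\mathbb Q^2$. For each of its first $\lfloor\varepsilon_m^{-1/4}\rfloor$ points $a$, require that the output at $(N_1^a,N_2^a)$ have risk at most $\sqrt{\varepsilon_m}$. By (1), these requirements fail with total probability at most $\varepsilon_m^{1/4}$.

Hence, for large $m$, some deterministic $\varepsilon_m$-strategyproof mechanism $M_m$ meets all the requirements. In particular, $M_m(N_1^a,N_2^a)\to a$ for rational $a$.

*The limit.* Fix types $T_1,T_2$. Agent 2 can report $N_2^0$, so $M_m(N_1^0,T_2)$ is bounded. Agent 1 can report $N_1^0$, so $M_m(T_1,T_2)$ is bounded. Let $M(T_1,T_2)$ be its limit along one fixed nonprincipal ultrafilter. The incentive inequalities pass to the limit and give (a). The inequalities (8) also pass to the limit.

For rational $a$, (a) gives $T_2(M(N_1^a,T_2))\le T_2(a)$. Letting $a$ tend to the minimizer of $T_2$ proves (b).

For (c), choose $q\in\mathcal N$ with $N_2^q(w)<c_0$, and let $w'=M(N_1^{p^\pm},N_2^q)$. By (a), $N_2^q(w')<c_0$. So both $w$ and $w'$ are within $r/4$ of $q$. Applying (8) to $w'$ finishes the proof. ∎

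### B.3 The Geometry of Option Sets

**Lemma 4 (Normals).** *Let $\nu$ be a normal to $O_1(T_2)$ at $z\in U$. For small $s>0$ there is $a_s=z+sH_1(z)^{-1}\nu+o(s)$ such that*

$$
\nabla P_1^{a_s}(z)=-s\nu\qquad\text{and}\qquad M(P_1^{a_s},T_2)=z .
$$

*If $T_2$ is a smooth type, then $O_1(T_2)$ is forward invariant in $U$ under the field $W=-H_1^{-1}\nabla T_2$.*

*Proof.* Differentiating $\nabla P_1^a(a)=0$ shows that $a\mapsto\nabla P_1^a(z)$ has derivative $-H_1(z)$ at $a=z$. The inverse function theorem gives $a_s$. By (4), for $\theta\in U$,

$$
P_1^{a_s}(\theta)\ge P_1^{a_s}(z)-s\nu\cdot(\theta-z)+\tfrac c2|\theta-z|^2 .
$$

For small $s$, the convex set $\{P_1^{a_s}\le P_1^{a_s}(z)\}$ therefore lies in the ball with center $z+(s/c)\nu$ and radius $s|\nu|/c$. This ball meets $O_1(T_2)$ only at $z$. Lemma 3(a) gives $M(P_1^{a_s},T_2)=z$.

It follows that $z$ minimizes $T_2$ over $O_2(P_1^{a_s})$, which contains $a_s$ by Lemma 3(b). Thus $T_2(a_s)\ge T_2(z)$. Letting $s\to0$ gives $W(z)\cdot\nu\le0$, and Lemma 1 applies. ∎

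**Lemma 5 (Exact first-order condition).** *If $T_1$ is a smooth type and $b\in O_2(T_1)\cap V$, then $\nabla T_1(b)\cdot\tau(b)=0$.*

*Proof.* By Lemma 3(a), $M(T_1,P_2^b)=b$, so $b$ minimizes $T_1$ over $O_1(P_2^b)$. It suffices to show that this set contains curves that approach $b$ from both directions $\pm\tau(b)$. We treat the plus sign. The minus sign uses $p^-$ in the same way.

*A starting point.* Let $w=M(N_1^{p^+},P_2^b)$, which lies in $O_1(P_2^b)$. Since $p^+\in O_2(N_1^{p^+})$, we have $P_2^b(w)\le P_2^b(p^+)$. So $w\in Q$ by (7), and $w_1\ge1+r/4$ by Lemma 3(c). For large $K$, the vector $w-b$ therefore lies in the cone

$$
\mathcal C=\{\delta:\delta_1>|\delta_2|\}.
$$

*The trajectory.* Let $\theta(t)$ be the trajectory of $W=-H_1^{-1}\nabla P_2^b$ starting at $w$. The function $P_2^b$ strictly decreases along it. By (7), the trajectory stays in a compact subset of $U$. It converges to the only critical point $b$, without reaching it in finite time. By Lemma 4, it stays in $O_1(P_2^b)$.

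Put $\delta=\theta-b$. Uniformly on $U$,

$$
H_1^{-1}=\frac{e_2e_2^\top}{G_{22}}+O(1/K),\qquad\nabla P_2^b=K\varphi\,\delta_2e_2+O(|\delta|),
$$

where $\varphi$ lies between two positive constants. Hence

$$
\dot\delta=-\frac{K\varphi}{G_{22}}\,\delta_2e_2+O(|\delta|).
$$

When $\delta_1=|\delta_2|>0$ and $K$ is large, this makes $\delta_1-|\delta_2|$ strictly increasing. So $\delta(t)$ never leaves $\mathcal C$.

*The limiting direction.* Write $\delta=u\,\tau(b)+v\,\sigma(b)$. In $\mathcal C$ we have $u>0$ and $|v|\le2u$. Linearizing $W$ at $b$ gives

$$
\dot u=-\lambda_\tau u+O(u^2),\qquad\dot v=-\lambda_\sigma v+O(u^2),
$$

where the constants may now depend on $K$. Therefore

$$
\frac{d}{dt}\frac vu=-(\lambda_\sigma-\lambda_\tau)\frac vu+O(u).
$$

Since $\lambda_\sigma>\lambda_\tau$ and $u\to0$, we get $v/u\to0$. Thus $\delta/u\to\tau(b)$. ∎

**Lemma 6 (Curvature identity).** *Let $T$ be a smooth type of agent 1 with unique minimizer $\mathbf 1$. Let $z(t)$ be the trajectory of $\sigma$ with $z(0)=\mathbf 1$. For small $|t|$, both $\nabla T\cdot\tau=0$ and identity (2) hold at $z(t)$.*

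*Proof.* Let $\nu$ be a normal to $O_2(T)$ at a point $z\in V$. The mirror image of Lemma 4 gives a test type $P$ of agent 2 with $\nabla P(z)=-s\nu$ and $M(T,P)=z$. Then $z\in O_1(P)$, so the mirror image of Lemma 5 gives $\nu\cdot\sigma(z)=0$.

By Lemma 1, $O_2(T)$ is invariant in $V$ under both $\sigma$ and $-\sigma$. It contains $\mathbf 1$, so it contains $z(t)$ for small $|t|$. Lemma 5 gives $\nabla T\cdot\tau=0$ along this curve. Differentiating in $t$ gives (2). ∎

### B.4 Identifying the Loss

We now let $K$ and $\beta$ vary. Fix $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=1$.

**Step 1: The curvature does not depend on the label.** Let $g\in\mathcal S(\beta)$ have $\nabla g(\mathbf 1)=0$ and $\nabla^2g(\mathbf 1)\succ0$. Apply Lemma 6 at $t=0$ to $T=Kf^1(\theta_1)+g(\theta)$, and subtract (6). This gives $\sigma^\top(\nabla^2g-G)\tau=0$ at $\mathbf 1$. Letting $K\to\infty$,

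$$
\partial_1\partial_2g(\mathbf 1)=G_{12}(\mathbf 1). \tag{9}
$$

Fix labels $y,y'$ and $\chi\in C_c^\infty(\mathbb R)$. Define

$$
\Delta=\ell(\cdot,y)-\ell(\cdot,y'),\qquad b(\xi)=\chi(\xi_1+\xi_2)\psi''(\xi_2),\qquad h(\theta)=\int\Delta(\xi\cdot\theta)b(\xi)\,d\xi .
$$

Integration by parts gives $[\xi_1b]=[\xi_2b]=0$ and $[\xi_1\xi_2b]=-2\chi$. By (3),

$$
\nabla h(\mathbf 1)=0,\qquad\partial_1\partial_2h(\mathbf 1)=-2\langle\Delta'',\chi\rangle .
$$

Choose $\beta$ positive on the support of $b$. For small $\alpha>0$, Lemma 2(1) gives $\tilde g\in\mathcal S(\beta)$ such that

$$
g=\alpha g_y+\alpha g_{y'}+(\tfrac12-2\alpha)\tilde g+\tfrac12g^{\mathbf 1}
$$

has zero gradient at $\mathbf 1$. Its Hessian there is positive definite. For small $s>0$ we have $\alpha\beta\pm sb\ge0$, so $g+sh$ also belongs to $\mathcal S(\beta)$. It has the same two properties.

Applying (9) to $g$ and to $g+sh$ yields $\langle\Delta'',\chi\rangle=0$. Since $\chi$ was arbitrary, $\Delta$ is affine. Thus, with $A=\ell(\cdot,0)$,

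$$
\ell(t,y)-A(t)\ \text{ is affine in }t\text{ for every }y. \tag{10}
$$

**Step 2: The curvature does not depend on the prediction.** Let $\beta$ be any bump. By (10), any two smooth types of the same agent differ by an affine function. Moreover,

$$
G(\theta)=\nabla^2\!\int A(\xi\cdot\theta)\beta(\xi)\,d\xi,\qquad\omega(s)=\frac{d^2}{ds^2}\int A(\lambda s)\gamma(\lambda)\,d\lambda .
$$

In particular, $\kappa=\omega'(1)/\omega(1)$ does not depend on $\beta$.

Apply Lemma 6 to $T=P_1^{\mathbf 1}$. Now $\nabla^2T=H_1$ throughout $U$, so the first term of (2) vanishes by (6). Since $\tau_1\equiv1$, identity (2) becomes

$$
\partial_2T\cdot D_\sigma\tau_2=0\qquad\text{at }z(t).
$$

For small $t\ne0$, the gradient $\nabla T(z(t))$ is nonzero and orthogonal to $(1,\tau_2)$. Its second coordinate is therefore nonzero. Hence $D_\sigma\tau_2=0$ at $z(t)$, and by continuity at $\mathbf 1$.

By (5), this says that $D_\sigma\big(\eta/\omega(z_2)\big)=0$ at $\mathbf 1$. As $K\to\infty$, we have $\sigma\to e_2$, and $\eta\to G_{12}$ together with its first derivatives. Therefore $\partial_2G_{12}(\mathbf 1)=\kappa\,G_{12}(\mathbf 1)$. By (3),

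$$
\big\langle A''',[\xi_1\xi_2^2\beta]\big\rangle=\kappa\,\big\langle A'',[\xi_1\xi_2\beta]\big\rangle .
$$

This identity is linear in $\beta$, and bumps span $C_c^\infty(\mathbb R^2)$. We may thus replace $\beta$ by $b(\xi)=\chi(\xi_1+\xi_2)\psi'''(\xi_2)$. For this function, $[\xi_1\xi_2b]=0$ and $[\xi_1\xi_2^2b]=6\chi$. Hence $A'''=0$.

By (10), the functions $\ell(\cdot,y)$ are polynomials of degree at most two with a common coefficient $c$ of $t^2$. Each is nonnegative and vanishes only at $y$. So $\ell(t,y)=c(t-y)^2$ with $c>0$. ∎

## C Proof of Proposition 1

Put $L=\log m$ and $s(u)=\log(1+e^u)$. Note that $u_+\le s(u)\le\min(e^u,u_++1)$.

Agent 1 has $m$ copies of the covariate $1$, all labeled 1. Agent 2 has $m$ copies of the covariate $L$, of which $j$ are labeled 0. The total loss is

$$
S_j(\theta)=m\,s(-\theta)+(m-j)\,s(-L\theta)+j\,s(L\theta).
$$

Suppose that a randomized strategyproof mechanism has ratio $\rho$, and let $m$ be large.

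For $j=1$ we have $S_1(L)\le L^2+3$. With probability at least $2/3$, the output satisfies $m\,s(-\theta)\le3\rho(L^2+3)$, and hence $\theta\ge L/2$. Agent 2's loss is then at least $L^2/2$.

For $j=\lceil me^{-\sqrt L}/L\rceil$ we have $S_j(\sqrt L)=O(m\sqrt L\,e^{-\sqrt L})$. With probability at least $2/3$, the output has $S_j(\theta)\le3\rho S_j(\sqrt L)$. The first term of $S_j$ then forces $\theta\ge1$, and the third forces $\theta=O(\rho\sqrt L)$. If agent 2 truly has one label 0, its loss at such a $\theta$ is at most

$$
me^{-L}+L\theta+1=O(\rho L^{3/2}).
$$

Both events hold for some deterministic mechanism in the lottery. Under that mechanism, agent 2 gains by overstating its number of zero labels, a contradiction. ∎

## D Proof of Theorem 3

The maximal determinant is positive because the covariates span $\mathbb R^d$. Let $v_1,\dots,v_d$ be the basis dual to $\phi_1,\dots,\phi_d$.

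Replacing $\phi_l$ by $X_i^\top u$ multiplies the determinant by $u\cdot X_iv_l$. Maximality therefore gives $|X_iv_l|\le1$ for all $i$ and $l$. Since $u_l\cdot X_{i_l}v_l=\phi_l\cdot v_l=1$, equality holds in Cauchy–Schwarz, and

$$
u_l=X_{i_l}v_l .
$$

If $i_l=i_{l'}$, then $u_l\cdot u_{l'}=v_l\cdot\phi_{l'}$. So the vectors $u_l$ assigned to any one agent are orthonormal.

**Incentives.** The output is $\theta=\sum_l(u_l\cdot y_{i_l})v_l$. A misreport by agent $i$ moves it within the span of $\{v_l:i_l=i\}$. For each such $l$, the truthful output satisfies

$$
(X_iv_l)\cdot(X_i\theta-y_i)=\phi_l\cdot\theta-u_l\cdot y_i=0 .
$$

The truthful output therefore minimizes agent $i$'s convex risk over all outputs that it can induce.

**Accuracy.** Let $\theta^\star$ be the least-squares solution. Put $r_i=y_i-X_i\theta^\star$ and $E=\sum_i|r_i|^2$. Then $\theta-\theta^\star=\sum_l(u_l\cdot r_{i_l})v_l$. The Cauchy–Schwarz and Bessel inequalities give, for every $i$,

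$$
|X_i(\theta-\theta^\star)|^2\le d\sum_l(u_l\cdot r_{i_l})^2\le dE .
$$

By the normal equations for $\theta^\star$,

$$
\sum_i|X_i\theta-y_i|^2=E+\sum_i|X_i(\theta-\theta^\star)|^2\le(1+nd)E .\qquad∎
$$
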